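# Robust adaptive MPC for Gaussian process models: the constraint margin needed to learn a way to the reference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model predictive control (MPC) of nonlinear systems with bounded disturbances and an unknown scalar function modeled by a Gaussian process (GP). The scheme of Dubied, Lahr, Zeilinger and Köhler is safe with high probability. However, its offline data must certify a plan to the reference, and its convergence result concerns only the nominal trajectory. In their setting, we obtain recursive feasibility and constraint satisfaction with a smaller tube, starting from a plan to any certified steady state.

We then prove that the true state converges to a tube around a target set, and to the true reference if the disturbances vanish. The tube has the radius $\delta_d$ obtained for known dynamics. This requires randomized measurement instants and a known target set whose only true steady state is the reference. It also requires a path of true steady states, leading there from the initially certified region, with constraint margin above $\chi\delta_d$. No offline data are needed along this path.

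With contraction rate $\rho$ and Lipschitz constant $L_G$, the factor $\chi=1+2L_G/\rho$ suffices in general. For a class of random disturbances $\chi=1$ suffices, and for a constant metric and gain $\chi=2$ suffices. In the worst case, no controller can work with $\chi<1+2L_G/(\rho+2L_G)$. Hence two is the best universal factor for constant metrics and gains.

## 1 Introduction

MPC enforces constraints by planning with a model, so its guarantees depend on how model errors are handled. Robust adaptive MPC covers the error with a tube and shrinks this tube as data arrive [2]. If the error is an unknown function, GPs supply the required bounds [3], and several robust GP-MPC schemes build on them [1,4].

Our starting point is the scheme of Dubied et al. [1], which combines GP bounds with contraction metrics [5]. Its main theorem [1, Thm. 4] gives recursive feasibility, constraint satisfaction and convergence under online GP updates. That theorem does not show a benefit of learning. The offline data must already certify a plan all the way to the reference. Only the nominal trajectory converges, and it approaches the reference of a model picked by the optimizer. Moreover, the tube contracts at rate $\rho-L_G$, so the terminal set constructed in [1] is empty under disturbances if $L_G\ge\rho$.

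Other works do establish benefits of learning. Prajapat et al. [6] explore unknown dynamics safely and obtain near-optimal policies; see also [7] for a finite-dimensional model. The tolerance in [6] has a lower bound proportional to the disturbance size, and the information gain of the kernel must grow slowly. Köhler [8] bounds the true tracking error for parametric uncertainty and soft state constraints. Zuliani et al. [9] prove convergence for Lipschitz models with exact data, and [10,11] enlarge a certified region step by step. To our knowledge, none of these determines how much room a learning controller needs compared with one that knows the dynamics. The difficulty is that a disturbance can keep the state away from the point where the model has to be checked.

*Contribution:* We present a GP-MPC scheme and a lower bound with the following properties.

1. The tube contracts at rate $\rho$ (Thm. 1). The guarantees of [1, Thm. 4] follow from a weaker feasibility condition (Prop. 1, Thm. 2, Rem. 1).
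2. Under a condition on the reference and the measurement instants (Asm. 3) and a margin condition along a path, exploration is finite. The true state then attains the ultimate bound of the design for known dynamics (Thm. 2).
3. For a constant metric and gain, twice the known-model margin suffices for every $L_G$ (Thm. 3).
4. No controller improves this universal factor. The general factor $1+2L_G/\rho$ is optimal to first order in $L_G/\rho$ (Thm. 4).

Several ingredients are borrowed. The tube argument and the intersection of GP bounds follow [1,2,5]. Artificial setpoints come from MPC for tracking [12], and small certified steps from safe optimization [13] and reference governors [10]. Discarding setpoints is a form of unfalsified control [14]. Theorem 3 uses a time-averaged version of the fact that the inverse of a strongly monotone map is cocoercive [15].

*Outline:* Section 2 states the problem and Section 3 the tube and the optimal control problem (OCP). Section 4 contains the adaptive scheme and its guarantees. Section 5 gives an analytic example that yields the lower bound. All proofs are in Appendix A.

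*Notation:* We write $\|x\|_M=\sqrt{x^\top Mx}$, also for row vectors, and $(y)_+=\max\{y,0\}$. Unless stated otherwise, $C$ is a constant that depends only on known data and may change between occurrences.

## 2 Problem setup & preliminaries

### 2.1 Problem setup

As in [1], the system is

$$\dot x=f_w(x,u,g,d):=f(x)+B(x)u+Gg(x)+E(x)d, \tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $G\in\mathbb R^n\setminus\{0\}$. The functions $f,B,E,g$ are $C^1$, and only $g:\mathbb R^n\to\mathbb R$ is unknown. The disturbance is piecewise continuous and takes values in a known compact set $\mathbb D\ni0$. We require

$$\mathbb P[(x(t),u(t))\in\mathbb Z\ \ \forall t\ge0]\ge1-p. \tag{2}$$

The compact set $\mathbb Z$ is given by finitely many $C^1$ inequalities $h_j(x,u)\le0$, and $\mathbb Z_x$ is its projection on the states. The sampling times are $t_k=kT_s$. As in [1], closed-loop solutions and minimizers are assumed to exist.

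A *setpoint* is a triple $s=(z_s,v_s,\theta_s)$ with $(z_s,v_s)\in\mathbb Z$ and $f(z_s)+B(z_s)v_s+G\theta_s=0$. It is *true* if $\theta_s=g(z_s)$. The reference $(x_{\rm ref}(g),u_{\rm ref}(g))$ defines a true setpoint $s^\star$. The designer fixes two compact sets of setpoints, a search set $\mathcal S$ and a target set $\mathcal R\subseteq\mathcal S$. For instance, $\mathcal R$ may prescribe the steady state or a steady-state output.

### 2.2 Model learning with Gaussian processes

**Assumption 1.**
(i) There are $N$ offline measurements, and one measurement along the trajectory in each interval $(t_k,t_{k+1}]$. They have the form $y_i=g(x_i)+\varepsilon_i$, where $\varepsilon_i$ is $R$-sub-Gaussian given $x_i$ and the past.
(ii) The function $g$ has norm at most $B_g$ in the reproducing kernel Hilbert space (RKHS) of a locally Lipschitz kernel.
(iii) On $\mathbb Z_x$, the gradient of $g$ lies in a known compact set $\mathbb S$.

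Let $\mu_k$, $\sigma_k$ and $\mathbf K_k$ be the posterior mean, the standard deviation and the Gram matrix at time $t_k$, with regularization $\sigma^2$.

**Lemma 1** [3, Thm. 3.11]. *Under Assumption 1, with probability at least $1-p$, we have $|g(x)-\mu_k(x)|\le\beta_k\sigma_k(x)$ for all $x$ and $k$, where*

$$\beta_k=B_g+\tfrac R\sigma\sqrt{\ln\det(I+\mathbf K_k/\sigma^2)-2\ln p}.$$

This $\beta_k$ is at most the one used in [1]. On the event of Lemma 1, $|g(z)-\theta|$ is bounded by

$$w_k(z,\theta):=\max\Big\{\min_{i\le k}(\mu_i+\beta_i\sigma_i)(z)-\theta,\ \ \theta-\max_{i\le k}(\mu_i-\beta_i\sigma_i)(z)\Big\}, \tag{3}$$

which is non-increasing in $k$.

## 3 Robust GP-MPC

### 3.1 Tube construction using contraction metrics

**Assumption 2.** There are a $C^1$ metric $M(x)$ with uniform positive definite lower and upper bounds, a continuous gain $K(x)$ and a rate $\rho>0$ such that

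$$\dot M+A_{\rm cl}^\top M+MA_{\rm cl}\preceq-2\rho M,\qquad A_{\rm cl}:=\tfrac{\partial f_w}{\partial x}\big|_{(x,u,0,d)}+B(x)K(x)+Gg_x, \tag{4}$$

for all $(x,u)\in\mathbb Z$, $g_x\in\mathbb S$ and $d\in\mathbb D$. Here $\dot M$ is taken along (1).

Apart from regularity conventions, Assumptions 1 and 2 are those of [1].

Let $V(x,z)$ be the Riemannian distance of $M$. Let $\gamma:[0,V]\to\mathbb R^n$ be a measurably selected unit-speed minimizing geodesic from $z$ to $x$. Define

$$\gamma^u(\varsigma)=v+\int_0^\varsigma K(\gamma)\gamma',\qquad \kappa(x,z,v)=\gamma^u(V),\qquad \pi_x=M(x)\gamma'(V),\qquad \pi_z=M(z)\gamma'(0),$$

with $\pi_x=\pi_z=0$ if $x=z$. The constants of [1] are

$$G_M=\max_{\mathbb Z_x}\|G\|_{M},\qquad E_M=\max_{\mathbb Z_x\times\mathbb D}\|Ed\|_{M},\qquad L_G=G_M\max_{\mathbb Z_x\times\mathbb S}\|g_x\|_{M^{-1}},$$

and $c_j=\max_{\mathbb Z}\|\partial_xh_j+\partial_uh_jK\|_{M^{-1}}$, which we take to be positive. We measure the constraint margin by the *clearance*

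$$c(z,v):=\min_j\big(-h_j(z,v)/c_j\big).$$

For a setpoint, write $c(s)=c(z_s,v_s)$ and $\mathbb B_s=\{x:V(x,z_s)\le c(s)\}$.

**Theorem 1.** *Let Assumptions 1(iii) and 2 hold. Suppose that $V(x(0),z_0)\le\delta_0$ and that, on an interval starting at $0$, bounded measurable signals $v,\theta,w$ satisfy*

$$\dot z=f(z)+B(z)v+G\theta,\quad |g(z)-\theta|\le w,\quad \dot\delta=-\rho\delta+G_Mw+E_M,\quad \delta\le c(z,v). \tag{5}$$

*Then $u=\kappa(x,z,v)$ ensures $V(x,z)\le\delta$ and $(x,u)\in\mathbb Z$ on this interval.*

The tube in [1] has $\rho-L_G$ in place of $\rho$. This correction is not needed, because (4) already covers the variation of $g$ across the tube.

### 3.2 Optimal control problem

Given a setpoint $s$ and a horizon $T_f\in T_s\mathbb N$, we solve at time $t_k$:

$$\begin{aligned}
\min_{z,v,\delta,\bar g}\ &\int_0^{T_f}\ell\,d\tau,\qquad \ell=\|z-z_s\|_{Q_c}^2+\|v-v_s\|_{R_c}^2+|\bar g(z)-\theta_s|^2,\\
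\text{s.t. }\ &\dot z=f(z)+B(z)v+G\bar g(z),\\
&\dot\delta=-\rho\delta+G_Mw_k(z,\bar g(z))+E_M,\qquad \delta\le c(z,v),\\
&V(x(t_k),z_0)\le\delta_0,\\
&\delta^-+V(z^-,z^+)\le\delta^+\quad\text{at }\tau\in T_s\mathbb N\cap(0,T_f),\\
&\delta_{T_f}+V(z_{T_f},z_s)\le c(s),\qquad (E_M+G_Mw_k(z_s,\theta_s))/\rho\le c(s).
\end{aligned} \tag{6}$$

The weights are positive definite. The input $v$ and the model $\bar g\in\operatorname{span}\{1,\mu_0,\dots,\mu_k\}$ are constant on each sampling interval. Between intervals, $(z,\delta)$ may jump, provided the new tube contains the old one. We apply $u=\kappa(x,z^\star,v^\star)$ until $t_{k+1}$.

Define the three radii

$$\delta_d=\frac{E_M}\rho,\qquad \delta_g(s)=\frac{G_M|g(z_s)-\theta_s|}\rho,\qquad \delta_{\rm GP}(s)=\frac{G_Mw_0(z_s,\theta_s)}\rho. \tag{7}$$

By Theorem 1, a controller that knows $g$ can hold a true setpoint whose clearance is $\delta_d$. Let $s_0\in\mathcal S$ be the initial setpoint and let $m_0=c(s_0)-\delta_d-\delta_{\rm GP}(s_0)$ be its slack.

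**Proposition 1.** *Suppose that the OCP of [1, Thm. 4] is feasible at $t_0$. Let $s_0$ be the reference of its terminal model.*

*(a) If it uses the terminal set of [1, Prop. 2], then (6) is feasible with the same horizon, and $m_0\ge L_GE_M/\rho^2$.*

*(b) If it uses any terminal ingredients satisfying [1, Asm. 3] with a non-negative terminal cost, and $L_GE_M>0$, then (6) is feasible for all long enough horizons, and $m_0>0$.*

The converse fails, since $s_0$ need not be related to the reference and $L_G\ge\rho$ is allowed.

## 4 Robust adaptive GP-MPC

### 4.1 Online measurements and setpoint tests

We equip $\mathcal S$ with the distance $\operatorname{dist}(s,s')=\Lambda\|s-s'\|$, where $\Lambda$ is so large that

$$\max\Big\{|c(s)-c(s')|,\ \big(1+\tfrac{L_G}\rho\big)V(z_s,z_{s'})+\tfrac{G_M}\rho|\theta_s-\theta_{s'}|\Big\}\le\operatorname{dist}(s,s'). \tag{8}$$

An *experiment* with accuracy $b$ holds a setpoint $s$ over a period $[t',t'']$ consisting of

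$$H=\big\lceil C_0b^{-2}\ln\big(C_0l/(bq)\big)\big\rceil$$

sampling intervals. Here $q\in(0,1)$ is chosen by the user and $C_0$ is fixed in Lemma 3. The index $l$ counts the experiments, separately for Steps 3 and 4 of Algorithm 1.

During an experiment, abbreviate $V=V(x,z_s)$ and write $\langle\cdot\rangle$ for the mean over the $H$ samples. Let $H_r$ be the number of samples with $V\le r$, and let $\bar y_r$ be the mean of their measurements. An upper estimate of $\delta_g(s)$ is

$$\hat\delta(s)=\min\Big\{b+\min_{s'\in\mathcal S,\ \operatorname{dist}(s,s')\le b}\delta_{\rm GP}(s'),\ \ \min_{r\in b\mathbb N,\ H_r>0}\frac{G_M|\bar y_r-\theta_s|+L_Gr+bH/H_r}{\rho}\Big\}. \tag{9}$$

A lower estimate is $\check\delta(s)=\max\{\check\delta_1,\check\delta_2,\check\delta_3\}$, with

$$\begin{aligned}
\check\delta_1&=\max_{t\in[t',t'']}\big[V(t)-\delta_d-e^{-\rho(t-t')}(V(t')-\delta_d)\big],\\
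\check\delta_2&=\big(G_M|\langle y\rangle-\theta_s|-L_G\langle V\rangle-b\big)/\rho,\\
\check\delta_3&=\big(\langle\psi\rangle-b\big)/\rho,\qquad \psi(x,y):=\pi_x^\top\big(f(x)+B(x)\kappa(x,z_s,v_s)+Gy\big)+\rho V.
\end{aligned} \tag{10}$$

These three terms detect a violation of the known-model tube, of the Lipschitz bound and of the contraction inequality, respectively.

### 4.2 Algorithm

Let $a=e^{-\rho T_s}$, $A=4/(1-a)$ and $\bar c=\max_{\mathcal S}c$. The algorithm works in rounds with resolution $\eta$. A *hop* changes the setpoint by at most $3\eta$ and is followed by at least one interval at the new setpoint. A *move* is a single hop if possible, and otherwise a chain of hops through accepted nodes.

**Algorithm 1.** Solve (6) at every $t_k$, with the setpoint chosen as follows.

1. *Approach.* Keep $s_0$ until $x(t_k)\in\mathbb B_{s_0}$, or forever if $m_0=0$. Set $\eta=m_0/(A+6)$.
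2. *Settling.* Hold $s_0$ for $\lceil\ln(2\bar c/\eta)/(\rho T_s)\rceil$ intervals. Choose as *nodes* a maximal $\eta$-separated subset of $\mathcal S$ containing $s_0$. Accept $s_0$ with $\hat\delta(s_0)=\delta_{\rm GP}(s_0)$.
3. *Exploration.* In depth-first order, hop from accepted nodes to every untested node $s$ within distance $3\eta$, and run an experiment with $b=\eta$. Accept $s$ if
$$\delta_d+\hat\delta(s)+(A+6)\eta\le c(s), \tag{11}$$
and hop back otherwise.
4. *Regulation.* Let $\mathcal C$ contain the points of $\mathcal R$ at distance at most $\eta$ from an accepted node. While $\mathcal C\neq\emptyset$, move to a point $s\in\mathcal C$ nearest to the current setpoint and run an experiment with $b=1/l$. Then delete from $\mathcal C$ the open ball of radius $\min\{\check\delta(s),\eta\}$ around $s$.
5. *Restart.* Move to $s_0$, discard the nodes, halve $\eta$ and go to Step 2.

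Every setpoint $s'$ used after Step 1 is within $3\eta$ of an accepted node $s$. In (6), the value $w_k(z_{s'},\theta_{s'})$ is replaced by $\rho(\hat\delta(s)+3\eta)/G_M$ if this is smaller. After Step 1 the minimizer of (6) turns out to be the constant plan, so no numerical optimization of (6) is needed from then on.

### 4.3 Theoretical properties & discussion

The results on the true state use one more assumption.

**Assumption 3.**
(i) The reference $s^\star$ lies in $\mathcal R$ and is the only true setpoint there.
(ii) Each online measurement instant is uniformly distributed in its interval, independently of the past and of the disturbance on that interval.

Let $\chi_0:=1+2L_G/\rho$. A *$(\chi,\epsilon)$-corridor*, with $0<\epsilon\le m_0$, is a continuous path in $\mathcal S$ from $s_0$ to $s^\star$ on which

$$c(s)\ge\epsilon+\min\{\delta_d+\delta_{\rm GP}(s),\ \ \chi\delta_d+\chi_0\delta_g(s)\}. \tag{12}$$

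The first alternative says that the offline data certify $s$. The second involves no data, and at a true setpoint it reads $c(s)\ge\chi\delta_d+\epsilon$.

The realized disturbance level is $\omega(t)=\max_{x\in\mathbb Z_x}\|E(x)d(t)\|_{M(x)}\le E_M$, and $\bar\omega=\limsup_{t\to\infty}\omega(t)$. We call $d$ *quiet* if, for all $T,\epsilon'>0$, there is $p_0>0$ with

$$\mathbb P\big[\omega\le\epsilon'\text{ on }[t_k,t_k+T)\ \big|\ \text{past}\big]\ge p_0\quad\text{for all large }k.$$

Examples are deterministic signals that tend to zero, and disturbances drawn i.i.d. for each interval from a law with $0$ in its support.

**Theorem 2.** *Let Assumptions 1 and 2 hold. With probability at least $1-p-q$, feasibility of (6) at $t_0$ implies the following for Algorithm 1, where $s(t)$ is the current setpoint.*

1. *Recursive feasibility: (6) is feasible at every $t_k$.*
2. *Constraint satisfaction: $(x(t),u(t))\in\mathbb Z$ for all $t\ge0$.*
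3. *Nominal convergence: for $\tau\in[0,T_s)$, the difference $(z^\star_{\tau|t_k},v^\star_{\tau|t_k})-(z_{s(t_k)},v_{s(t_k)})$ tends to zero. If $m_0>0$, it vanishes after finitely many steps.*

*Suppose in addition that Assumption 3 holds. Suppose also that there is a $(\chi_0,\epsilon)$-corridor, or that $d$ is quiet and there is a $(1,\epsilon)$-corridor. Then the following hold as well.*

4. *Finite exploration: there are finitely many rounds, and $s(t)\in\mathcal R$ for all large $t$. For a $(\chi_0,\epsilon)$-corridor, if $\eta$-separated subsets of $\mathcal S$ have at most $C\eta^{-\nu}$ elements, then Steps 2, 3 and 5 take a total time of at most $C\epsilon^{-\nu-2}\ln(2+1/(\epsilon q))$.*
5. *Convergence of the true state:*
$$\limsup_{t\to\infty}V(x(t),z_{s(t)})\le\frac{\min\{E_M,\chi_0\bar\omega\}}\rho,\qquad \limsup_{t\to\infty}\delta_g(s(t))\le(\chi_0-1)\frac{\bar\omega}\rho. \tag{13}$$
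*In particular, $d(t)\to0$ implies $(x(t),u(t))\to(x_{\rm ref}(g),u_{\rm ref}(g))$.*

**Remark 1.** The extra risk $q$ can be avoided without changing $w_0$. The proof of Lemma 1 uses a supermartingale $Y_k\ge\det(I+\mathbf K_k/\sigma^2)^{-1/2}$ with $\mathbb E Y_0\le1$, and the bound at level $p$ can fail only if $Y_k\ge1/p$. Use the level $p/2$ for $k\ge1$, and take $q=\frac p2\det(I+\mathbf K_0/\sigma^2)^{-1/2}\le pY_0/2$. Given the offline data, the probability of any failure is then at most $pY_0$. This is trivial if $Y_0\ge1/p$, and otherwise follows from Ville's inequality and Lemma 3. Taking expectations gives the probability $1-p$ of (2).

If every element of $\mathcal S$ is the reference of some model, statements 1–3 are the guarantees of [1, Thm. 4]. Statements 4 and 5 have no counterpart there, and the scheme of [1] can fail to have an offset-free limit. Take $\dot x=u+g$ with constant $g\ne0$, $M=1$, $K=-\rho$, $x_0=x_{\rm ref}=0$ and wide constraints. The plan $z=v=\bar g=0$ is then optimal in [1] at every step, and it gives $x(t)\to g/\rho$ however many data are collected.

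If $\mathcal R$ prescribes the state $x_{\rm ref}$, then (13) gives $\limsup V(x,x_{\rm ref})\le\delta_d$. If $\mathcal R$ prescribes an output, that output obeys the corresponding known-model bound. Under persistent disturbances, we do not claim that $s(t)\to s^\star$.

The constants in statement 4 depend on the kernel only through a bound on $|g|$. Unlike [6], we need no condition on the information gain, but we treat only steady-state targets.

The factor $\chi_0$ is large when $L_G\gg\rho$. For constant $M$ and $K$, it can be capped by locating the true closed-loop equilibrium instead of estimating $g(z_s)$. With $u=v_s+K(x-z_s)$, define

$$\begin{aligned}
\phi_\zeta(x,y)&=(x-\zeta)^\top M\big(f(x)+B(x)u+Gy\big)+\rho\|x-\zeta\|_M^2,\\
\hat\delta_{\rm eq}(s)&=\max\{\|\zeta-z_s\|_M:\ \zeta\in\mathbb B_s,\ \langle\phi_\zeta\rangle\le b\}.
\end{aligned} \tag{14}$$

**Theorem 3.** *Let Assumptions 1–3 hold with constant $M,K$ and $E_M>0$. Add $\hat\delta_{\rm eq}$ to the minimum in (9), and enlarge $\Lambda$ as in Appendix A.5. After Step 1, apply $u=v_s+K(x-z_s)$ without solving (6).*

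*With probability at least $1-p-q$, feasibility of (6) at $t_0$ implies feasibility throughout Step 1 and constraint satisfaction at all times. If there is also a $(\min\{2,\chi_0\},\epsilon)$-corridor, then statements 4 and 5 of Theorem 2 hold, including the time bound.*

## 5 Example: a lower bound on the margin

Fix $\rho,L_G,E_M>0$ and let $\lambda=\rho+L_G$. Consider a vehicle in a channel of length $X$ and half-width $c_0$:

$$\begin{gathered}
\dot x_1=u,\qquad \dot x_2=-\lambda x_2+g(x)+d,\qquad |d|\le E_M,\\
-c_0\le x_1\le X+c_0,\qquad |x_2|\le c_0,\qquad |u|\le\lambda c_0.
\end{gathered} \tag{15}$$

Let $\mathbb S$ be the disc of radius $L_G$, and let $M=I$ and $K=(-\lambda,0)$. Then $A_{\rm cl}=-\lambda I+Gg_x$, so Assumption 2 holds with the given constants. Let $\mathcal S$ contain all setpoints, let $\mathcal R$ contain those with first coordinate $X$, and let $s_0=0$.

The radius $\delta_d$ cannot be lowered even for known $g$. Indeed, if $g=L_Gx_2$ and $d\equiv E_M$, then $x_2\to\delta_d$ for every input. An unknown $g$ requires more room.

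**Theorem 4.** *Let $D>0$ and*

$$1\le\chi<\underline\chi:=1+\frac{2L_G}{\rho+2L_G}.$$

*There are $c_0>\chi\delta_d$, a length $X$, an initial state, a kernel, and two functions $g,\tilde g$ with the same noise-free offline data, such that:*

*(a) Assumptions 1–3 hold for both functions, and (6) is feasible at $t_0$ with $m_0>0$.*

*(b) For $g$, a path of true setpoints with clearance $c_0$ joins $s_0$ to $s^\star$.*

*(c) Consider any causal, possibly randomized controller that satisfies (2) for $\tilde g$ under every disturbance. Applied to $g$ with $d\equiv E_M$, it satisfies*

$$\mathbb P\big[\|x(T)-x_{\rm ref}(g)\|\le D\big]\le p\qquad\text{for all }T\ge0.$$

*This holds even if the controller observes $g(x(t))$ and $d(t)$ continuously.*

By Fatou's lemma, such a controller settles within distance $D$ of the reference with probability at most $p$. For $p<1/2$, no scheme can therefore give the guarantees of Theorem 3 with a factor below $\underline\chi$.

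Since $\underline\chi\to2$ as $L_G/\rho\to\infty$, the universal factor two is exact. Since $\underline\chi=\chi_0-O((L_G/\rho)^2)$, the factor $\chi_0$ is exact to first order.

For comparison, the terminal set of [1] is empty for this metric whenever $L_G\ge\rho$, even with unlimited data. Theorem 3 crosses the channel of Theorem 4, widened to any $c_0>2\delta_d$, using offline data from a single point.

## 6 Conclusion

We have strengthened the guarantees of robust adaptive GP-MPC and bounded, from both sides, the constraint margin needed to learn a way to the reference along steady states. Under Assumption 3, quiet disturbances require no extra margin. For a constant metric and gain, arbitrary disturbances cost exactly a factor of two in the worst case.

The exact factor for intermediate values of $L_G/\rho$ remains open, as does a universal factor for state-dependent metrics. The exploration is a grid search whose cost is exponential in $\nu$, and we do not claim that its duration is optimal.

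## A Details of the proofs

### A.1 Results for contraction metrics and proof of Theorem 1

**Lemma 2.** *Let $(z,v)\in\mathbb Z$, $d\in\mathbb D$, $V=V(x,z)$ and $u=\kappa(x,z,v)$.*

*(a) If $V\le c(z,v)$, then $c(x,u)\ge c(z,v)-V\ge0$ and $G_M|g(x)-g(z)|\le L_GV$.*

*(b) With a constant $C'$ that is uniform for $x$ in bounded sets,*
$$\pi_x^\top f_w(x,u,g,d)-\pi_z^\top f_w(z,v,g,d)\le-\rho V+C'(V-c(z,v))_+.$$

*(c) Along locally Lipschitz curves $x(t),z(t)$, we have $\dot V\le\pi_x^\top\dot x-\pi_z^\top\dot z$ almost everywhere.*

*Proof.* While $(\gamma,\gamma^u)$ lies in $\mathbb Z$, the derivative of $h_j$ along it is at most $c_j$. All $h_j$ therefore stay negative before arclength $c(z,v)$, and the curve cannot leave $\mathbb Z$ earlier. Integrating the derivatives of $h_j$ and $g$ gives (a), as in [2, Prop. 5].

For a $C^1$ field $W$ along $\gamma$, the first variation formula reads

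$$\frac{d}{dh}\Big|_{h=0}\operatorname{length}(\gamma+hW)=\int_0^V\Big(\tfrac12\gamma'^\top(\partial_WM)\gamma'+\gamma'^\top MW'\Big)d\varsigma=\pi_x^\top W(V)-\pi_z^\top W(0).$$

For (b), take $W=f_w(\gamma,\gamma^u,g,d)$, so that $W'=A_{\rm cl}\gamma'$. By (4), the integrand is at most $-\rho$ up to arclength $c(z,v)$. Beyond that point it is bounded by continuity.

For (c), consider a time at which $x$, $z$ and $V$ are differentiable. If $x\ne z$, let $W$ interpolate linearly between $\dot z$ and $\dot x$. The endpoints of $\gamma+hW$ are within $o(h)$ of $z(t+h)$ and $x(t+h)$, which gives the bound. If $x=z$, then $V$ has a minimum and $\dot V=0$. ∎

*Proof of Theorem 1.* Since $\delta\ge0$, we have $(z,v)\in\mathbb Z$. Moreover, $f_w(z,v,g,d)-\dot z=G(g(z)-\theta)+E(z)d$. Hence Lemma 2(b,c) gives

$$\dot V\le-\rho V+G_M|g(z)-\theta|+\omega+C'(V-c(z,v))_+. \tag{A.1}$$

Since $\delta\le c(z,v)$, this implies $\frac d{dt}(V-\delta)\le C'(V-\delta)$ wherever $V>\delta$. Grönwall's inequality yields $V\le\delta$, and Lemma 2(a) yields $(x,u)\in\mathbb Z$. ∎

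We record two consequences. While a setpoint $s$ is held and $x\in\mathbb B_s$,

$$\dot V\le-\rho(V-\delta_g(s))+\omega. \tag{A.2}$$

By (8) and Lemma 2(a), if $\operatorname{dist}(s,s')\le c(s)$, then

$$V(z_s,z_{s'})+|\delta_g(s)-\delta_g(s')|\le\operatorname{dist}(s,s'). \tag{A.3}$$

### A.2 Proof of Proposition 1

Keep the nominal plan of [1] and its initial scaling. Our $\delta$ is then at most the scaling $\delta'\ge0$ of [1], so the tightened constraints hold.

(a) The terminal set provides $\bar\delta$ with $z_{T_f}=z_{s_0}$, $\delta'_{T_f}\le\bar\delta\le c(s_0)$ and $(\rho-L_G)\bar\delta\ge E_M+G_Mw_0(z_{s_0},\theta_{s_0})$. Thus both terminal constraints in (6) hold, and $m_0\ge L_G\bar\delta/\rho\ge L_GE_M/\rho^2$.

(b) Extend the plan to infinite length with the terminal controller of [1]. Its cost is finite, $z$ is Lipschitz and $v$ is constant on each interval, so $(z,v)\to(z_{s_0},v_{s_0})$. The forcing term of $\delta'$ therefore tends to some $F\ge E_M>0$. As $\delta'$ is bounded, we must have $\rho>L_G$ and $\delta'\to F/(\rho-L_G)\le c(s_0)$. Our scaling tends to $\delta_d+\delta_{\rm GP}(s_0)\le F/\rho<c(s_0)$. Hence $m_0>0$, and the terminal constraints hold for all large $T_f$. ∎

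### A.3 Concentration of the experiments

For a function $\Psi(x,y)$, let $\overline\Psi$ denote the time average of $\Psi(x(t),g(x(t)))$ over an experiment. We use the same bar for time averages of other signals, except for the limit superior $\bar\omega$.

**Lemma 3.** *For large enough $C_0$, the following holds with probability at least $1-q$, given the offline data. Every experiment during which $x\in\mathbb B_s$ satisfies*

$$G_M\Big|\sum_{i:\,V(x_i,z_s)\le r}\varepsilon_i\Big|\le bH\qquad\text{for all }r\in b\mathbb N. \tag{A.4}$$

*Under Assumption 3(ii), it also satisfies*

$$|\langle\Psi\rangle-\overline\Psi|\le b \tag{A.5}$$

*for $\Psi=V$ and $\Psi=\psi$ and, if $M,K$ are constant, for all $\Psi=\phi_\zeta$ with $\zeta\in\mathbb B_s$.*

*Proof.* Set all summands and test functions to zero outside $\mathbb B_s$, and condition on the history before the experiment. Each sum in (A.4) has conditionally sub-Gaussian increments, and at most $1+\bar c/b$ of these sums are distinct.

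Each $\Psi$ is affine in $y$ with bounded coefficients, and $|g|$ has a known bound on $\mathbb Z_x$ by Assumption 1(ii). The difference in (A.5) thus splits into two averages. The first is an average of the $\varepsilon_i$ with bounded predictable weights. The second averages the deviations of $\Psi(x_i,g(x_i))$ from the time average over the corresponding interval. The trajectory on an interval does not depend on that interval's measurement instant, so these deviations are bounded martingale differences.

For $\phi_\zeta$, the difference in (A.5) is affine in $\zeta$. It therefore suffices to check the vertices of a fixed simplex containing $\mathbb Z_x$.

By Azuma's inequality, an experiment fails with probability at most $C(1+1/b)e^{-Hb^2/C}$. Since $b\le\max\{1,\bar c\}$, this is at most $q/(4l^2)$ for large $C_0$. Summing over both counters proves the claim. ∎

### A.4 Proof of Theorem 2

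We work on the events of Lemmas 1 and 3. The *constant plan* at $s$ is $(z,v,\bar g)\equiv(z_s,v_s,\theta_s)$ with initial scaling $c(s)$. It has zero cost. It satisfies the constraints of (6) whenever $x\in\mathbb B_s$ and the last inequality of (6) holds.

**Part I [Approach].** Let (6) be feasible at $t_k$ for $s_0$. By Theorem 1, the constraints hold until $t_{k+1}$ and $x$ stays in the tube.

Drop the first interval of the plan. Keep the remaining $z,v,\bar g$ and the values of $\delta$ at the starts of the intervals, and append one interval of the constant plan. Since $w_{k+1}\le w_k$, the recomputed scaling is no larger than before. The old terminal constraint gives the new jump constraint, and the triangle inequality gives the initial constraint. So this candidate is feasible, and the optimal cost decreases by at least $\int_0^{T_s}\ell^\star d\tau$.

Suppose Step 1 never ends. Then $\int_0^{T_s}\ell^\star d\tau\to0$. Since $\|\dot z^\star\|\le C\sqrt{\ell^\star}$, we get $(z^\star,v^\star)\to(z_{s_0},v_{s_0})$ uniformly on the first interval, and $\bar g^\star(z^\star)\to\theta_{s_0}$ in $L^2$. Integrate (A.1), starting from $V(x(t_k),z_0^\star)\le c(z_0^\star,v_0^\star)\to c(s_0)$. This gives

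$$\limsup_kV(x(t_{k+1}),z_{s_0})\le a\,c(s_0)+(1-a)(\delta_d+\delta_g(s_0))\le c(s_0)-(1-a)m_0.$$

Hence Step 1 ends if $m_0>0$. If $m_0=0$, statements 1–3 are already proved.

**Part II [Recursive feasibility and constraint satisfaction].** Call $s'$ *admissible* if it is within $3\eta$ of an accepted node $s$. Assume inductively that $\hat\delta(s)\ge\delta_g(s)$ for all nodes accepted so far. This is true for $s_0$, which satisfies (11) by the choice of $\eta$. Then (8), (11) and (A.3) give

$$\delta_g(s')\le\hat\delta(s)+3\eta,\qquad \delta_d+\big(\hat\delta(s)+3\eta\big)+A\eta\le c(s'). \tag{A.6}$$

Whenever $x(t_k)\in\mathbb B_{s'}$, the constant plan is therefore feasible, so every minimizer has $(z,v)\equiv(z_{s'},v_{s'})$. By Theorem 1, $x$ remains in $\mathbb B_{s'}$ while $s'$ is held.

Consider the excess $\alpha=V(x,z_{s'})-\delta_d-\delta_g(s')$ at the current setpoint. By (A.2), $\alpha_+$ decays at rate $\rho$ while the setpoint is held. Step 2 starts in $\mathbb B_{s_0}$, so it ends with $\alpha\le\eta$. By (A.3), a hop between admissible setpoints raises $\alpha$ by at most $3\eta$. Since $4\le A$ and $aA+3\le A$, we obtain throughout Steps 3–5

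$$V(x,z_{s'})\le\delta_d+\delta_g(s')+A\eta\le c(s'). \tag{A.7}$$

To close the induction, consider a tested node $s$. It is admissible, so $c(s)\ge\eta$, and the first term of (9) is at least $\delta_g(s)$ by (A.3). By Lemma 2(a) and (A.4),

$$G_M|\bar y_r-g(z_s)|\le L_Gr+\eta H/H_r.$$

So the second term of (9) is also at least $\delta_g(s)$. This proves statements 1–3. The same inequality shows that, for each $r\in\eta\mathbb N$ with $H_r>0$,

$$\hat\delta(s)\le\delta_g(s)+(\chi_0-1)r+2\eta H/(\rho H_r). \tag{A.8}$$

**Part III [Finite exploration].** In (A.8), take the least multiple $r$ of $\eta$ with $r\ge\delta_d+\delta_g(s)+A\eta$. By (A.7), $H_r=H$. Hence, with $\chi=\chi_0$,

$$\delta_d+\hat\delta(s)\le\chi\delta_d+\chi_0\delta_g(s)+C\eta. \tag{A.9}$$

Now let $d$ be quiet, and fix a rational $\epsilon'>0$ with $2(\chi_0-1)\epsilon'\le\epsilon/2$. Choose $J$ with $\bar c\,a^{J-1}\le\epsilon'$, and split each experiment into blocks of $J$ intervals. If $\omega\le\rho\epsilon'$ on a block, then by (A.2) its last sample has $V\le\delta_g(s)+2\epsilon'$. Every late block has this property with conditional probability at least some $p_0>0$.

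By Azuma's inequality, at least a fraction $p_0/2$ of the blocks have the property, except with probability $\exp(-\lfloor H/J\rfloor p_0^2/2)$. Step 3 has at most $C\eta^{-(n+m+1)}$ experiments per round, each with $H\ge\eta^{-2}$. By the Borel–Cantelli lemma, almost surely in all late rounds, each of them has $H_r\ge Hp_0/(4J)$ for some $r\le\delta_g(s)+2\epsilon'+\eta$. Then (A.8) gives (A.9) with $\chi=1$, an extra term $\epsilon/2$, and a constant $C$ that also depends on $J/p_0$.

In either case, choose points $s_0=s_0',\dots,s_I'=s^\star$ on the corridor, with consecutive distances at most $\eta$. Choose a node $s_i$ within $\eta$ of each $s_i'$, starting with $s_0$. Consecutive nodes are within $3\eta$, so $s_{i+1}$ is accepted already or gets tested once $s_i$ is accepted. By the first term of (9), together with (A.9), (A.3), (12) and (8), a tested node $s_i$ satisfies

$$\delta_d+\hat\delta(s_i)\le c(s_i')-\epsilon/2+C\eta\le c(s_i)-\epsilon/2+C\eta.$$

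It therefore passes (11) once $\eta\le\epsilon/C$ and, in the quiet case, the round is late enough. In such a round all $s_i$ are accepted, and $s^\star\in\mathcal C$.

Next we show that $\check\delta(s)\le\delta_g(s)$ in Step 4.

- For $\check\delta_1$, integrate (A.2) with $\omega\le\rho\delta_d$.
- For $\check\delta_2$, use Lemma 2(a) and (A.4).
- For $\check\delta_3$, Lemma 2(b) with $d=0$ gives $\psi(x,g(x))\le\pi_z^\top G(g(z_s)-\theta_s)\le\rho\delta_g(s)$. Then apply (A.5).

If $s^\star$ were deleted after an experiment at $s$, (A.3) would give $\delta_g(s)\le\operatorname{dist}(s,s^\star)<\check\delta(s)$, a contradiction. So Step 4 never ends in this round, unless it already failed to end in an earlier one. Either way, there are finitely many rounds.

For a $(\chi_0,\epsilon)$-corridor, every round has $\eta\ge\epsilon/C$, because $m_0\ge\epsilon$. Step 3 of a round has at most $C\eta^{-\nu}$ experiments and hops. Each experiment has length at most $C\eta^{-2}\ln(2+1/(\eta q))$. Steps 2 and 5 take no longer, up to a constant. Summing the geometric series gives the time bound.

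**Part IV [Convergence].** Consider the final Step 4, with setpoints $s^l$, estimates $\check\delta^l\ge0$ and step lengths $\Delta_l=\operatorname{dist}(s^l,s^{l+1})$. The set $\mathcal C$ only shrinks and $s^{l+1}$ is a nearest point. Hence

$$\operatorname{dist}(s^l,s^{l'})\ge\Delta_l\ge\min\{\check\delta^l,\eta\}\qquad\text{for all }l'>l.$$

A compact set has no infinite separated subset, so $\Delta_l\to0$ and $\check\delta^l\to0$. Eventually all moves are single hops, and thus $s(t)\in\mathcal R$. This completes statement 4.

Let $\alpha_l=(V(t')-\delta_d)_+$ at the start of experiment $l$. By the definition of $\check\delta_1$, we have $V-\delta_d\le\alpha_l+\check\delta^l$ during the experiment, and $\alpha_{l+1}\le a\alpha_l+\check\delta^l+\Delta_l$. Hence $\alpha_l\to0$ and $\limsup V\le\delta_d$.

Lemma 2(c) gives $\dot V\le\psi(x,g(x))-\rho V+\omega$. Average this over experiment $l$, and use (A.5) and $\check\delta_3\le\check\delta^l$:

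$$\rho\overline V\le\rho\check\delta^l+2b+\sup_{[t',t'']}\omega+\bar c/(HT_s).$$

Since $b=1/l\to0$ and $H\to\infty$, (A.5) gives $\limsup_l\langle V\rangle\le\bar\omega/\rho$. By Lemma 2(a), (A.4) and $\check\delta_2\le\check\delta^l$,

$$\rho\delta_g(s^l)\le G_M|\langle y\rangle-\theta_{s^l}|+L_G\langle V\rangle+b\le\rho\check\delta^l+2L_G\langle V\rangle+2b.$$

This proves the second bound in (13). Combining it with (A.2) and $\Delta_l\to0$ gives $\limsup V\le\chi_0\bar\omega/\rho$.

Finally, let $d\to0$. Then $V\to0$ and $\delta_g(s(t))\to0$. The continuous function $\delta_g$ has $s^\star$ as its only zero in the compact set $\mathcal R$, so $s(t)\to s^\star$. Since $\|u-v_s\|\le CV$, the input converges as well. ∎

### A.5 Proof of Theorem 3

All state-space norms in this proof are $M$-norms. Part I above is unchanged. Let $F_s(x)=f_w(x,v_s+K(x-z_s),g,0)$. The difference $F_s-F_{s'}$ does not involve $g$, so we can enlarge $\Lambda$ until

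$$\|z_s-z_{s'}\|+\|F_s(x)-F_{s'}(x)\|/\rho\le\operatorname{dist}(s,s')\qquad\text{for all }x\in\mathbb Z_x. \tag{A.10}$$

The set $\mathbb B_s$ is convex. Lemma 2(a) and (4) therefore give

$$(x-x')^\top M(F_s(x)-F_s(x'))\le-\rho\|x-x'\|^2\qquad\text{for }x,x'\in\mathbb B_s. \tag{A.11}$$

Thus $F_s$ has at most one zero $\xi_s$ in $\mathbb B_s$, and if it exists, $\|\xi_s-x'\|\le\|F_s(x')\|/\rho$ for all $x'\in\mathbb B_s$. The zero exists whenever the ball of radius $\|F_s(x')\|/\rho$ around some $x'$ lies in $\mathbb B_s$. This follows from Brouwer's theorem, since $F_s$ does not point outward on the boundary of that ball.

Let $\delta_\xi(s)=\|\xi_s-z_s\|$. Taking $x'=z_s$ shows that $\delta_\xi\le\delta_g$ and that $\xi_{s_0}$ exists.

*Safety.* We repeat Part II with the induction hypothesis that $\xi_s$ exists and $\hat\delta(s)\ge\delta_\xi(s)$ at accepted nodes. Let $s'$ be within $3\eta$ of such a node $s$. By (A.10), the ball of radius $\|F_{s'}(\xi_s)\|/\rho$ around $\xi_s$ lies within distance $\hat\delta(s)+3\eta\le c(s')$ of $z_{s'}$. So $\xi_{s'}$ exists, and (A.6) holds with $\delta_\xi$ in place of $\delta_g$.

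Consider a hop between admissible setpoints $s,s'$, labelled so that $\delta_\xi(s)\le\delta_\xi(s')$. Then $\|\xi_s-z_{s'}\|\le\delta_\xi(s')+3\eta\le c(s')$. Hence (A.10) and (A.11) give $\|\xi_s-\xi_{s'}\|\le3\eta$.

Now use the excess $\alpha=\|x-\xi_s\|-\delta_d$. In Step 2, the state stays in $\mathbb B_{s_0}$ by Theorem 1, and (A.11) reduces $\alpha$ from at most $2\bar c$ to at most $\eta$. Afterwards, apply Theorem 1 with $w=0$ around the true steady state $(\xi_s,v_s+K(\xi_s-z_s))$. It generates the same feedback, and by Lemma 2(a) its clearance is at least $c(s)-\delta_\xi(s)\ge\delta_d+A\eta$. As before, $\alpha\le A\eta$ throughout. So $x\in\mathbb B_s$, the constraints hold, and the first inequality in (A.7) remains valid.

The two original terms of (9) are at least $\delta_g\ge\delta_\xi$. By (A.11), $\overline{\phi_{\xi_s}}\le0$, so (A.5) makes $\xi_s$ feasible in (14). Thus $\hat\delta_{\rm eq}\ge\delta_\xi$, which closes the induction.

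*Accuracy.* Let $\zeta$ be feasible in (14), so that $\overline{\phi_\zeta}\le2\eta$ by (A.5). Substitute $F_s(x)=\dot x-E(x)d$ and complete the square:

$$\overline{\phi_\zeta}=\frac{\big[\|x-\zeta\|^2\big]_{t'}^{t''}}{2HT_s}+\rho\,\overline{\Big\|x-\frac{Ed}{2\rho}-\zeta\Big\|^2}-\frac{\overline{\|Ed\|^2}}{4\rho}.$$

The first term is at least $-2\bar c^2/(HT_s)$, which is at least $-\eta$ for large $C_0$. Let $\zeta_0$ be the time average of $x-Ed/(2\rho)$, which does not depend on $\zeta$. Jensen's inequality gives

$$\|\zeta-\zeta_0\|^2\le\delta_d^2/4+3\eta/\rho.$$

The feasible set in (14) therefore has diameter at most $\sqrt{\delta_d^2+12\eta/\rho}\le\delta_d+6\eta/E_M$. It contains $\xi_s$, so

$$\delta_d+\hat\delta_{\rm eq}(s)\le2\delta_d+\delta_g(s)+6\eta/E_M.$$

Thus (A.9) holds with $\chi=\min\{2,\chi_0\}$. The rest of Parts III and IV uses only $x\in\mathbb B_s$ and $c(s)\ge A\eta$ at admissible setpoints, and applies unchanged. ∎

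### A.6 Proof of Theorem 4

*Construction.* We have $\underline\chi\delta_d=\frac{2E_M}{\lambda-L_G}-\frac{E_M}{\lambda+L_G}$. Choose $c_0\in(\chi\delta_d,\underline\chi\delta_d)$. By continuity, there are $L\in(0,L_G)$ and $T_1>0$ with

$$\frac{2E_M}{\lambda-L}\big(1-e^{-(\lambda-L)T_1}\big)>c_0+\bar x,\qquad \bar x:=\frac{E_M}{\lambda+L}. \tag{A.12}$$

Let $x(0)=(0,\bar x)$. On a neighborhood of $\mathbb Z_x$, set

$$g(x)=-Lx_2,\qquad \tilde g(x)=-Lx_2+2L\frac{x_1}X(x_2-\bar x).$$

On $\mathbb Z_x$, both gradients have norm at most $L+O(1/X)$, so they lie in $\mathbb S$ for large $X$. After multiplication by a smooth cutoff, both functions lie in the RKHS of a Matérn-5/2 kernel with unit variance. Let $B_g$ bound both norms. The offline data are $N$ noise-free measurements at the origin, where both functions vanish.

*(a) and (b).* Since $R=0$, we have $w_0(0,0)=B_g\sigma/\sqrt{N+\sigma^2}$. So $m_0>0$ for large $N$. As $\bar x<\delta_d<c_0$, the constant plan is feasible.

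Setpoints have $v=0$ and $\theta=\lambda z_2$. The only true one in $\mathcal R$ has $z_2=0$ for $g$. For $\tilde g$ it has $z_2=-2L\bar x/(\lambda-L)$, which is smaller than $\delta_d$ in absolute value. For $g$, the setpoints with $z_2=0$ and $z_1\in[0,X]$ are true and have clearance $c_0$.

*(c).* Fix $T$. Run the controller with the same randomness on two systems. The first has $g$ and $d\equiv E_M$. The second has $\tilde g$, with $d=E_M$ up to time $T$ and $d=-E_M$ afterwards.

Up to time $T$, or up to an earlier constraint violation, both systems have $x_2\equiv\bar x$, where $g=\tilde g$. Their observations and inputs therefore coincide.

Suppose that the first system has $\|x(T)-x_{\rm ref}(g)\|\le D$, and that the second never violates the constraints. Then in the second system $|x_1-X|\le D+\lambda c_0T_1$ on $[T,T+T_1]$. On this interval, $\tilde x=x_2-\bar x$ solves

$$\dot{\tilde x}=-\big(\lambda+L-2Lx_1/X\big)\tilde x-2E_M,\qquad \tilde x(T)=0.$$

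The rate equals $\lambda-L+O(1/X)$, uniformly in $T$ and in the controller. For large $X$, (A.12) gives $x_2(T+T_1)<-c_0$, a contradiction.

So the event $\|x(T)-x_{\rm ref}(g)\|\le D$ in the first system forces a violation in the second. By (2), its probability is at most $p$. ∎
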